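# When Arm Selection Constraints Make Switching Cheap: Minimax Regret of Constrained Adversarial Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Liu and Xu studied adversarial combinatorial semi-bandits with switching costs and anytime cumulative arm selection constraints, and gave an $O(T^{2/3})$ regret bound. We ask which constraints make this rate necessary. Suppose that $m$ of $d$ arms are played in each slot and that $O(\sqrt T)$ constraint violation is allowed. We classify all linear constraint systems with more than one feasible policy. The minimax regret is $\tilde\Theta(T^{2/3})$ if two distinct feasible policies play the same $m-1$ arms with probability one, and $\tilde\Theta(\sqrt T)$ otherwise. In particular, for $m\ge2$, a fairness quota lowers the exponent from $2/3$ to $1/2$ exactly when it reaches $1/(d-m+1)$. We also determine the regret near this threshold, and show that convex constraints produce every exponent between $1/2$ and $2/3$. The upper bounds are attained by one algorithm, Priced-Detour Follow-the-Regularized-Leader (PD-FTRL), whose violation bound holds on every sample path. Under Slater's condition, the violation can be made zero after a constant number of slots.**

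## I. Introduction

In an adversarial bandit problem, a learner repeatedly selects arms whose rewards follow no statistical model. The optimal regret over $T$ slots is of order $\sqrt T$ when changing arms is free, and roughly $T^{2/3}$ when each change is charged [3], [4]. The increase occurs because a learner that sees one of two competing arms at a time can compare them only by switching. Playing several arms per slot does not remove this obstacle [6].

Network applications add **arm selection constraints**. For example, a base station that serves $m$ of $d$ users may owe each user a minimum fraction of the slots [2]. Huang, Liu and Xu [1] combined such constraints with **combinatorial arms** and **switching costs**. They bounded the regret of their algorithm, B-FTRL, by $O(T^{2/3})$ for all constraints. This exponent appears final, because it is already optimal without constraints.

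However, constraints also restrict the benchmark. If every feasible policy must rotate arms through at least two of the $m$ positions, the learner can arrange the rotation so that competing arms are played together. This suggests a question: *which arm selection constraints remove the $T^{2/3}$ cost of switching?* Our results are as follows.

- *Linear constraints.* The rate is $\tilde\Theta(T^{2/3})$ if some $m-1$ arms can be played permanently while a choice remains for the last position. Otherwise it is $\tilde\Theta(\sqrt T)$.
- *Fairness.* If each arm is owed a fraction $f$ of the slots, the rate is $\tilde\Theta(\sqrt T+(\varepsilon T)^{2/3})$, where $\varepsilon=(1-(d-m+1)f)^+$. With 100 users and 10 channels, a quota of 1.1% already gives $\tilde\Theta(\sqrt T)$.
- *Convex constraints.* The order of contact between the feasible set and certain faces of the action polytope determines the exponent, which can be any number in $[1/2,2/3]$.

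The algorithm pays for the variance of its estimates with reward earned on short detours, a principle used in [5], [8]. The new difficulty is that detours leave the feasible set, and we prove that leaving it is sometimes necessary. We therefore attach a price to each arm. The price vector is both a record of accumulated violation and a prediction of the rewards, so the detours need to pay only for the part of the reward that it fails to predict.

## II. Related Work

**Bandits with Switching Cost** Blocking gives $\tilde O(T^{2/3})$ regret [3], and the multiscale random walk of Dekel et al. [4] shows that the exponent is optimal. Gan [5] recently obtained the exact order $(T/\log T)^{2/3}$. Dong and Tan [6] proved $\tilde\Omega(T^{2/3})$ lower bounds for unconstrained combinatorial bandits. Our lower bounds use the walk of [4].

**Square-Root Regret with Switching Cost** Shi et al. [7] obtain $O(\sqrt T)$ regret when the learner holds two arms but incurs the loss of only one. The closest result to ours is by Cesa-Bianchi et al. [8]. They show that a feedback graph admits $\tilde O(\sqrt T)$ regret exactly when each pair of actions has a member that observes both. We take from [8] the principle that reacting to rewards within a block can pay for estimation variance. Our detour, triggered by one observation at a random time in a cyclically shifted block, follows [5]. None of these works has selection constraints. Here the actions and feedback are those of a $T^{2/3}$ problem, and the constraints alone change the rate.

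**Bandits with Arm Selection Constraints** Fairness and general linear constraints were studied for stochastic rewards in [2], [9]. With switching costs, Steiger et al. [10] gave an $O(T^{3/4})$ bound, which [1] improved to $O(T^{2/3})$. We know of no earlier classification of the adversarial rate by the constraints. Our price update resembles a virtual queue [11].

**Optimistic FTRL** Our outer learning rule is FTRL with a self-concordant barrier [12] and reward predictions [13].

## III. Problem Formulation

### A. Model

Let $1\le m<d\le T$, with $T$ known. In slot $t$ the learner plays a super-arm $X_t\in\mathcal D=\{X\in\{0,1\}^d:\|X\|_1=m\}$. Thus exactly $m$ arms are played, as in the definition of $\mathcal D$ and the sampling rule in [1]. The fixed randomized policies form the set
$$\mathcal C=\operatorname{conv}\mathcal D=\{x\in[0,1]^d:\|x\|_1=m\}.$$

**Reward:** An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[-1,1]^d$. The learner earns $\langle X_t,\ell_t\rangle$ and observes $\ell_{t,j}$ for each played arm $j$.

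**Switching Cost:** The learner pays $H(X_t,X_{t-1})$, where $X_0=X_1$ and
$$\mathbb 1\{X\ne X'\}\le H(X,X')\le\lambda\mathbb 1\{X\neq X'\}.$$
Both examples in [1] satisfy this condition.

**Constraints:** Known vectors $w^1,\dots,w^K\in[-1,1]^d$ define the feasible set and the violations
$$\mathcal X=\{x\in\mathcal C:\langle x,w^k\rangle\le0\ \ \forall k\},\qquad V_t^k=\sum_{\tau\le t}\langle X_\tau,w^k\rangle.$$
More generally, $\mathcal X$ may be any closed convex subset of $\mathcal C$. We assume that it has more than one point. To treat all cases together, define
$$\mathrm{dev}_t=\min_{x\in\mathcal X}\Big\|\sum_{\tau\le t}X_\tau-tx\Big\|_1 .$$
Clearly $V_t^k\le\mathrm{dev}_t$. Hoffman's bound [19] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For fixed linear constraints, $\mathrm{dev}_t$ and $\max_k(V^k_t)^+$ are therefore equivalent up to a constant factor.

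### B. Regret

As in [1], the regret is
$$\mathbf{REG}(T)=\max_{x\in\mathcal X}\sum_{t=1}^T\langle x,\ell_t\rangle-\mathbb E\sum_{t=1}^T\big(\langle X_t,\ell_t\rangle-H(X_t,X_{t-1})\big).$$
An algorithm is *admissible* if $\mathbb E[\mathrm{dev}_t]\le\sqrt T$ for all $t\le T$ and all reward sequences. Let $R_T^*(\mathcal X)$ be the infimum of the worst-case regret over admissible algorithms.

Our bounds depend on how much choice remains when $m-1$ arms are played almost always. For $g\geq0$ and $B\ge1$, define
$$\omega(g)=\max_{|U|=m-1}\operatorname{diam}_\infty\{x\in\mathcal X:x_j\ge1-g\ \ \forall j\in U\},\qquad \Gamma_B=1+\sup_{g\ge0}\frac{\omega(g)^2}{g+1/B}.$$
We call the sets in this definition *slices*. An empty slice has diameter zero.

We call $\mathcal X$ *hard* if $\omega(0)>0$, that is, if two distinct points of $\mathcal X$ share $m-1$ coordinates equal to one. Otherwise $\mathcal X$ is *easy*.

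## IV. Algorithm

PD-FTRL uses $N=\lceil T/B\rceil$ blocks $\mathcal B_1,\dots,\mathcal B_N$ of length $B$, padding the last with zero rewards. Its learning rate is
$$\eta=\frac1{1296\,d^4B\,\Gamma_B}.$$
It maintains a cumulative reward estimate $\hat L_{n-1}$, a price $q_n$ and a carry $c_n$, all in $\mathbb R^d$. Write $s_j(x)=\min\{x_j,1-x_j\}$, and let $e_j$ be the $j$th unit vector.

**Regularized leader:** Let $\Psi$ be a $d$-self-concordant barrier on the relative interior of $\mathcal X$, with $\min\Psi=0$. Such a barrier always exists [14]. Block $n$ starts with
$$x_n=\arg\max_x\{\langle x,\hat L_{n-1}+Bq_n\rangle-\Psi(x)/\eta\},\qquad y=x_n-c_n/B.\tag1$$
For $t\in\mathcal B_n$, the *residual reward* is $r_t=\ell_t-q_n$.

**Comparison window:** For this block, label the arms so that $x_{n,1}\ge\dots\ge x_{n,d}$. Set $p=m$ and $\gamma=1-x_{n,m-1}$, with $\gamma=0$ if $m=1$. Draw an arm $i$ uniformly from $[d]$. The window length is $b=0$ if $i=p$, and otherwise
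$$b=\Big\lfloor\frac{B\min\{s_i(x_n),\gamma\}}{4d}\Big\rfloor.\tag2$$
If $b\ge1$, choose a third arm $p'$ and a set $A$ of $m-2$ further arms by
$$(p',A)=\begin{cases}(m+1,\ [m-1]\setminus\{i\}),&i<m,\\(m-1,\ [m-2]),&i>m.\end{cases}$$
Let $a\in\mathcal C$ be the average of the super-arms $A\cup\{i,p\}$, $A\cup\{i,p'\}$ and $A\cup\{p,p'\}$. If $b=0$, read $ba$ as $0$.

**Schedule:** Round $v=By-ba$ by systematic sampling [17]. For $\theta$ uniform on $[0,1)$, set
$$\nu_j=\lfloor v_1+\dots+v_j+\theta\rfloor-\lfloor v_1+\dots+v_{j-1}+\theta\rfloor .$$
Then $\nu_j\in\{\lfloor v_j\rfloor,\lceil v_j\rceil\}$, $\mathbb E\nu=v$ and $\sum_j\nu_j=m(B-b)$. The rounding error is $\xi_n=\nu-v$.

List each arm $j$ consecutively $\nu_j$ times, and cut the list into $m$ rows of length $B-b$, as in [18]. Lemma 1 below gives $0\le\nu_j\le B-b$, so each column is a super-arm. Consecutive columns differ at most $d-1$ times.

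Append $b$ empty positions to the columns, and rotate all $B$ positions by a uniform cyclic shift. The empty positions form the window $J=\{t_1<\dots<t_b\}$. In every other slot, play the assigned column.

**Measurement or detour:** If $b\ge1$, draw the following independently:

- an index $\tau$, uniform on $[b]$;
- an index $u$, equal to $b$ with probability $1/2$ and otherwise uniform on $[b]$;
- one of the three super-arms above, uniformly.

If the super-arm is $A\cup\{i,p\}$, play it throughout $J$. Call this event $\mathcal M$. On $\mathcal M$ the learner observes
$$z_j=r_{t_j,i}-r_{t_j,p},\qquad Z_j=z_1+\dots+z_j,\qquad \beta=\frac1{6db}\sum_{j=1}^uZ_{j-1},$$
where $Z_0=0$. These quantities are defined whether or not $\mathcal M$ occurs.

Otherwise, the super-arm contains exactly one of $i$ and $p$. Play it on $J$, subject to the following detour. Let $r$ be the residual reward of that arm in slot $t_\tau$. With probability $(1-r/d)/2$, replace it by the other of $i,p$ in the slots $t_j$ with $\tau<j\le u$.

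**Reward estimate:** Set $\hat\ell_n=Bq_n+dYe_i$, where
$$Y=\begin{cases}\dfrac{3B}{b}Z_b\,\mathbb 1_{\mathcal M},&b\ge1,\\[2mm]\displaystyle\sum_{t\in\mathcal B_n}\Big(\frac{r_{t,i}X_{t,i}}{y_i}-\frac{r_{t,p}X_{t,p}}{y_p}\Big),&b=0.\end{cases}\tag3$$
If $x_{n,i}=0$, set $Y=0$.

**Price and carry:** The displacement in the window is $D=\sum_{t\in J}(X_t-a)$. Let $\hat D=3\beta\mathbb 1_{\mathcal M}(e_i-e_p)$, with $D=\hat D=0$ if $b=0$. Update
$$q_{n+1}=q_n+\hat D/B,\qquad c_{n+1}=D-\hat D.\tag4$$
We will show that $D$ and $\hat D$ have the same mean. The price therefore absorbs the systematic displacement. The remainder has mean zero and is undone in the next block.

**Safeguard:** If $\|\xi_1+\dots+\xi_n\|_\infty>2\sqrt{N\log T}$, the algorithm stops learning and tracks a fixed point of $\mathcal X$ using Lemma 3.

> **Algorithm 1** PD-FTRL
>
> **Input:** $\mathcal X$, $T$, $B$. **Initialization:** $\hat L_0=q_1=c_1=0$.
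>
> **for** block $n=1,\dots,N$ **do**
> 1. Compute $x_n$ and $y$ by (1). Draw $i$ and compute $b$ by (2).
> 2. Play the rotated schedule, with a measurement or a possible detour in $J$.
> 3. Form $\hat\ell_n$ by (3) and set $\hat L_n=\hat L_{n-1}+\hat\ell_n$.
> 4. Update the price and carry by (4), and check the safeguard.
>
> **end for**

## V. Regret Analysis

### A. Main results

**Theorem 1.** *Fix $d,m,\lambda$ and a system of linear constraints.*

1. *If $\mathcal X$ is easy, then $\Omega(\sqrt T)\le R_T^*(\mathcal X)\le O(\sqrt{T\log T})$.*
2. *If $\mathcal X$ is hard, then $\Omega(T^{2/3}/\log^2T)\le R_T^*(\mathcal X)\le O(T^{2/3}\log^{1/3}T)$.*

*For large $T$, PD-FTRL attains both upper bounds with $V_t^k\le\sqrt T$ for all $k$ and $t\le T$, on every sample path.*

For $m=1$ every system is hard, so the improvement is specific to combinatorial arms. For $m\ge2$, any system that caps every arm's frequency strictly below one is easy. Fairness constraints have a threshold.

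**Corollary 1.** *Let $\mathcal X=\{x\in\mathcal C:x_j\ge f_j\ \forall j\}$, with $0\le f_1\le\dots\le f_d$, and let $\varepsilon=(1-f_1-\dots-f_{d-m+1})^+$. Then*
$$R_T^*(\mathcal X)=\tilde\Theta\big(\sqrt T+(\varepsilon T)^{2/3}\big).$$
*The quotas may depend on $T$. The constants depend only on $d$, $\lambda$ and a lower bound on $\operatorname{diam}_\infty\mathcal X$.*

We now compare these bounds with [1].

**Regret:** On every easy system the exponent improves from $2/3$ to $1/2$. On every hard system the exponent of [1] is optimal, and our upper bound has an extra logarithmic factor.

**Constraint Violation:** A high-probability $O(\sqrt T)$ bound is stated in [1]. Its proof treats slots as independent, although B-FTRL holds one sample for a whole block. For $d=2$, $m=1$ and $w^1=-w^2=(1,-1)$, its violation is a sum of independent terms $\pm|\mathcal B_n|$. This sum has order $T^{2/3}$ with constant probability. We do not use that bound.

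A strictly feasible policy lets us remove the violation.

**Corollary 2.** *Suppose that some $x^\circ\in\mathcal C$ satisfies $\langle x^\circ,w^k\rangle\le-\zeta<0$ for all $k$. Then the upper bounds of Theorem 1 are attainable with $V_t^k\le0$ for all $k$ and all $2dm/\zeta\le t\le T$, on every sample path.*

Without strict feasibility, removing the violation can change the exponent, even if it is removed only in expectation as in B-FTRL.

**Proposition 1.** *For $d=4$ and $m=2$, the constraints $\pm(x_1-x_3)\le0$ and $\pm(x_2-x_4)\le0$ are easy. However, every algorithm that guarantees $\mathbb E[V_t^k]\le0$ for all $t$ and $k$ has worst-case regret $\Omega(T^{2/3}/\log^2T)$.*

Theorem 1 follows from two bounds that hold for every closed convex $\mathcal X$. Their constants are absolute, and neither depends on $K$.

**Theorem 2.** *For every integer $1\le B\le T$, PD-FTRL satisfies*
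$$\mathbf{REG}(T)=O\big(\lambda dT/B+d^5B\,\Gamma_B\log T\big).$$
*On every sample path,*
$$\max_{t\le T}\mathrm{dev}_t=O\big(d^2B+d\sqrt{(T/B)\log T}\big).$$

**Theorem 3.** *Suppose that an algorithm guarantees $\mathbb E[\mathrm{dev}_t]\le V$ for all $t\le T$. Its worst-case regret $R$ satisfies $R\ge\operatorname{diam}_\infty(\mathcal X)\sqrt{T/8}$. For every $g\ge0$, it also satisfies*
$$R\ge c\,\frac{(\omega(g)T)^{2/3}}{\log^2T}-mgT-V-9,$$
*where $c>0$ is an absolute constant.*

**Corollary 3.** *Fix a closed convex $\mathcal X$.*

1. *If $\omega(g)=O(\sqrt g)$ as $g\downarrow0$, then $R_T^*(\mathcal X)=\tilde\Theta(\sqrt T)$.*
2. *If $\omega(g)=\Theta(g^\alpha)$ with $0\le\alpha<1/2$, then $R_T^*(\mathcal X)=\tilde\Theta\big(T^{\frac{2-2\alpha}{3-2\alpha}}\big)$.*

*These cases cover all semialgebraic convex sets. Every exponent in $[1/2,2/3]$ occurs for some convex set with $d=3$ and $m=2$.*

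**TABLE I. Minimax regret for $2\le m<d$**

| Constraints | $R_T^*(\mathcal X)$ |
|---|---|
| Quotas $x_j\ge f$, with $0\le f<\frac1{d-m+1}$ | $\tilde\Theta(T^{2/3})$ |
| Quotas $x_j\ge f$, with $\frac1{d-m+1}\le f<\frac md$ | $\tilde\Theta(\sqrt T)$ |
| Caps $x_j\le f$, with $\frac md<f<1$ | $\tilde\Theta(\sqrt T)$ |
| $(x_2-x_3)^4\le1-x_1$ and $x_2,x_3\le\frac34$, with $d=3$ | $\tilde\Theta(T^{3/5})$ |

### B. Proofs

For $v$ parallel to $\mathcal X$, let $\|v\|_x$ be the norm given by $\nabla^2\Psi(x)$. For $w\in\mathbb R^d$, let $\|w\|_x^*=\max_{\|v\|_x\le1}\langle w,v\rangle$. We use three standard facts about self-concordant barriers [15, Ch. 4], [16, Ch. 2].

- **S1:** If $\|v\|_x\le1$, then $x+v\in\mathcal X$.
- **S2:** Let $x$ maximize $\langle\cdot,G\rangle-\Psi$, and let $x'$ maximize $F=\langle\cdot,G+w\rangle-\Psi$. If $\|w\|_x^*\le1/4$, then $\|x'-x\|_x\le1/3$ and $F(x')-F(x)\le(\|w\|^*_x)^2$.
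- **S3:** If $x^c$ minimizes $\Psi$ and $x\in\mathcal X$, then $\Psi((1-1/T)x+x^c/T)\le d\log T$.

Applying S1 to $\pm v$ gives
$$\|e_j\|_x^*\le s_j(x).\tag5$$

Let $\ell^{(n)}=\sum_{t\in\mathcal B_n}\ell_t$, and let $\mathbb E_n$ denote expectation given the history before block $n$. The following lemmas are proved in the appendix. The first two concern the algorithm without its safeguard.

**Lemma 1.** *The algorithm is well defined. In every block, $\|q_n\|_\infty\le d-1$, $y\ge x_n/2$, $x_{n,p}\ge1/d$, $By-ba\in(B-b)\mathcal C$, $\|c_{n+1}\|_1\le3B$, and $\eta\|\hat\ell_n-Bq_n\|^*_{x_n}\le1/4$.*

**Lemma 2.** *In every block, $\mathbb E_nc_{n+1}=0$ and*
$$\mathbb E_n\sum_{t\in\mathcal B_n}\langle X_t,\ell_t\rangle\ge\langle y,\ell^{(n)}\rangle+\eta\,\mathbb E_n\big(\|\hat\ell_n-Bq_n\|_{x_n}^*\big)^2+\frac B2\mathbb E_n\big[\|q_{n+1}\|_2^2-\|q_n\|_2^2\big]-d.$$

**Lemma 3.** *For each $x\in\mathcal C$, some deterministic sequence of super-arms satisfies $\|\sum_{\tau\le t}X_\tau-tx\|_1\le2dm$ for all $t$.*

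**Proof of Theorem 2.** First omit the safeguard. Let $\Phi(G)=\max_x\{\langle x,G\rangle-\Psi(x)/\eta\}$, so that $\Phi(0)=0$. By S2 and Lemma 1,
$$\begin{aligned}\Phi(\hat L_n)&\le\langle x_n,\hat L_n\rangle-\Psi(x_n)/\eta+\eta\big(\|\hat\ell_n-Bq_n\|^*_{x_n}\big)^2\\&\le\Phi(\hat L_{n-1})+\langle x_n,\hat\ell_n\rangle+\eta\big(\|\hat\ell_n-Bq_n\|^*_{x_n}\big)^2.\end{aligned}$$
Let $x^*$ be optimal in hindsight, and put $x'=(1-1/T)x^*+x^c/T$. Summing over $n$ and using S3,
$$\sum_n\langle x'-x_n,\hat\ell_n\rangle\le\underbrace{\frac{d\log T}\eta}_{\text{penalty}}+\underbrace{\eta\sum_n\big(\|\hat\ell_n-Bq_n\|_{x_n}^*\big)^2}_{\text{stability}}.\tag6$$

By the uniform shift, each slot lies in $J$ with probability $b/B$. When $b=0$, the shift also gives $\mathbb E_n[X_t\mid i]=y$. Thus both cases of (3) satisfy
$$\mathbb E_n[Y\mid i]=\sum_{t\in\mathcal B_n}(r_{t,i}-r_{t,p}),$$
unless $x_{n,i}=0$. In that case coordinate $i$ vanishes on all of $\mathcal X$, because $x_n$ is in the relative interior. Apart from such coordinates, $\mathbb E_n\hat\ell_n-\ell^{(n)}$ is a multiple of the all-ones vector. Hence
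$$\mathbb E_n\langle x'-x_n,\hat\ell_n\rangle=\langle x'-x_n,\ell^{(n)}\rangle.$$

Since $\ell^{(n)}$ is deterministic and $\mathbb Ec_n=0$, we also have $\mathbb E\langle y,\ell^{(n)}\rangle=\mathbb E\langle x_n,\ell^{(n)}\rangle$. Now sum Lemma 2 and combine it with (6). The stability term cancels, and the price terms telescope to a nonnegative quantity. Replacing $x'$ by $x^*$ costs at most $d$. The reward regret is therefore at most
$$\frac{d\log T}\eta+dN+d.$$
Each block has at most $d+4$ switches, which cost at most $\lambda(d+4)N$ in total.

The $\xi_n$ are martingale differences with entries in $[-1,1]$. By the maximal Azuma inequality, the safeguard is triggered with probability at most $2d/T^2$. It adds at most $(2m+\lambda)T\cdot2d/T^2=O(\lambda d)$ to the regret. This proves the regret bound.

For the violation, (1) and (4) give
$$\sum_{t\in\mathcal B_n}X_t=By+\xi_n+D=Bx_n+(c_{n+1}-c_n)+B(q_{n+1}-q_n)+\xi_n.$$
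Consequently,
$$\sum_{t\le nB}X_t=B\sum_{k\le n}x_k+c_{n+1}+Bq_{n+1}+\sum_{k\le n}\xi_k.$$
The first term lies in $nB\mathcal X$. Up to and including the block that triggers the safeguard, the other terms have total $\ell_1$ norm at most $3B+d^2B+d(2\sqrt{N\log T}+1)$. An unfinished block adds at most $dB$, and the tracking phase adds at most $2dm$. ∎

**Proof of Theorem 3.** For the first bound, choose a coordinate that attains the diameter. Give that arm independent uniform $\pm1$ rewards, and give all other arms zero. The learner's expected reward is zero. By Khintchine's inequality, the benchmark earns at least $\frac12\operatorname{diam}_\infty(\mathcal X)\sqrt{T/2}$ in expectation.

For the second bound, let $\varepsilon=\omega(g)$, which we may take to be positive. Set
$$L=\lfloor\log_2T\rfloor+1,\qquad\delta=\frac{(\varepsilon T)^{-1/3}}{32L^2},\qquad\Lambda=\delta\varepsilon T,\qquad\kappa=\frac1{8L},\qquad\sigma=\frac{\kappa}{2L}.$$
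We show that $R\ge7\Lambda/32-mgT-V-9$. Since $R\ge0$, we may assume $\Lambda\ge2mgT+2$. Then $\delta\le1/32$ and $\varepsilon>g$.

Choose $U$, an arm $i$, and points $x^\pm$ in the slice of $U$ at level $g$ such that $x_i^+-x_i^-=\varepsilon$. Because $\varepsilon>g$, we have $i\notin U$.

*Step 1: the reward of the arms in $U$.* Let $\psi(x)=\sum_{j\in U}(1-x_j)$. For $s=\pm1$, define
$$F_s(\mu)=\max_{x\in\mathcal X}\{s\delta x_i-\mu\psi(x)\},\qquad\varphi=F_++F_-.$$
On $\mu\geq0$, the function $\varphi$ is nonincreasing and at most one. The points $x^\pm$ give
$$\varphi(1/2)\ge\delta\varepsilon-mg\ge\frac{\Lambda}{2T}\ge\frac1T.$$
Decrease $\mu$ from $1/2$ to $1/4$ in $L$ steps of size $2\kappa$. Since $2^L>T$, the value of $\varphi$ cannot double at every step. So some consecutive values $\mu$ and $\mu'=\mu-2\kappa$ satisfy $\varphi(\mu')\le2\varphi(\mu)$.

Put $T'=\lceil\Lambda/(2\varphi(\mu))\rceil$. Then $T'\le T$ and $\Lambda/2\le T'\varphi(\mu)\le\Lambda$.

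*Step 2: the adversary.* Let $\pi(t)$ be $t$ with its lowest nonzero binary digit cleared. Following [4], let $W_0=0$, and let the increments $W_t-W_{\pi(t)}$ be independent $N(0,\sigma^2)$ variables. Let $W'_t$ be further independent $N(0,\sigma^2)$ variables. A bar denotes truncation to $[-\kappa,\kappa]$.

Under hypothesis $s$, the rewards for $t\le T'$ are
$$\ell_{t,j}=\begin{cases}\mu,&j\in U,\\ \bar W_t+(s\delta+\bar W_t')\mathbb 1\{j=i\},&j\notin U.\end{cases}$$
All later rewards are zero.

Over the first $T'$ slots, let $S=\sum_tX_t$, let $Q=\sum_t\psi(X_t)$, and let $M$ count the switches. Put $P=\sum_s\mathbb E_s[M+\kappa Q]$. Let $\Delta$ be the total variation distance between the two laws of $(X_1,\dots,X_{T'})$. The appendix proves the following bound.

**Lemma 4.** $\Delta\le8/T+\sqrt{2048\,\delta^2L^5(P+2)}$.

*Step 3: the regret.* The learner's reward in slot $t\le T'$ is
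$$\mu(m-1-\psi(X_t))+(1+\psi(X_t))\bar W_t+(s\delta+\bar W'_t)X_{t,i}.$$
Both noises have mean zero, $\bar W_t'$ is independent of $X_t$, and $|\bar W_t|\le\kappa$. The expected total reward is thus at most
$$\mu(m-1)T'+\mathbb E_s[s\delta S_i-\mu'Q-\kappa Q].$$
The expected benchmark is at least $\mu(m-1)T'+T'F_s(\mu)$.

Let $\tilde x\in\mathcal X$, chosen as a function of $S$, attain $\mathrm{dev}_{T'}$. Define
$$\rho_s=F_s(\mu')-s\delta\tilde x_i+\mu'\psi(\tilde x)\ge0.$$
The map $x\mapsto s\delta x_i-\mu'\psi(x)$ is 1-Lipschitz in $\ell_1$, so
$$R+V\ge T'\big(F_s(\mu)-F_s(\mu')+\mathbb E_s\rho_s\big)+\mathbb E_s[M+\kappa Q].$$
Pointwise, $\rho_++\rho_-\ge\varphi(\mu')$. Integrating against the minimum of the two laws gives $\mathbb E_+\rho_++\mathbb E_-\rho_-\ge(1-\Delta)\varphi(\mu')$. Summing over $s$,
$$2(R+V)\ge T'\varphi(\mu)(1-2\Delta)+P\ge\Lambda/2-2\Lambda\Delta+P.$$
Finally, $\Lambda\le T$ and $\delta^2L^5\Lambda\le2^{-15}$. Lemma 4 therefore yields
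$$2\Lambda\Delta\le16+2\sqrt{\Lambda(P+2)/16}\le18+P+\Lambda/16.$$
Hence $R+V\ge7\Lambda/32-9$. ∎

In the remaining proofs, block lengths are rounded up. Each choice satisfies $(T/\log T)^{1/3}\le B\le\lceil\sqrt{T/\log T}\rceil$. Theorem 2 then gives $\mathrm{dev}_t\le\sqrt T$ on every path once $T$ is large in terms of $d$.

**Proof of Theorem 1.** Suppose that $\mathcal X$ is easy, and fix $U$. If its slice at level zero is empty, then by compactness its slices at small levels are empty too. Otherwise that slice is a single point, and Hoffman's bound places the slice at level $g$ within distance $O(g)$ of it. Thus $\omega(g)=O(g)$ and $\Gamma_B=O(1)$. Apply Theorem 2 with $B=\sqrt{T/\log T}$, and the first bound of Theorem 3.

If $\mathcal X$ is hard, use $\Gamma_B\le1+B$ and $B=(T/\log T)^{1/3}$ in Theorem 2. Use $g=0$ in Theorem 3. ∎

**Proof of Corollary 1.** Every point of a slice at level $g$ satisfies $\sum_{j\notin U}(x_j-f_j)\le\varepsilon+mg$. Hence $\omega(g)\le\varepsilon+mg$ and $\Gamma_B\le1+2\varepsilon^2B+2m^2$. The upper bound follows with
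$$B=\min\big\{\sqrt{T/\log T},\ (T/\varepsilon^2)^{1/3}\big\}.$$

If $\varepsilon>0$, give the last $m-1$ arms frequency one and the others their quotas. The remaining mass $\varepsilon$ can go to either arm 1 or arm 2, so $\omega(0)\ge\varepsilon$. Combine the two bounds of Theorem 3 at $g=0$. ∎

**Proof of Corollary 2.** Track $x^\circ$ for $T_0=\lceil(\sqrt T+2dm)/\zeta\rceil$ slots, and then run PD-FTRL. Lemma 3 gives $V_t^k\le2dm-\zeta t$ for $t\le T_0$. In particular $V_{T_0}^k\le-\sqrt T$, which covers all later violation. The additional regret is $O((m+\lambda)T_0)$. ∎

**Proof of Corollary 3.** In the first case $\Gamma_B=O(1)$, and we argue as in Theorem 1.

In the second case, $g+1/B\ge g^{2\alpha}B^{2\alpha-1}$ gives $\Gamma_B=O(B^{1-2\alpha})$. Take $B=(T/\log T)^{1/(3-2\alpha)}$ in Theorem 2. In Theorem 3 take $g=T^{-1/(3-2\alpha)}/\log^4T$, for which the positive term dominates.

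If $\mathcal X$ is semialgebraic, so is $\omega$. By Puiseux expansion [20], a bounded nonnegative semialgebraic function either vanishes near $0^+$ or is $\Theta(g^\alpha)$ for some $\alpha\geq0$. Thus one of the two cases applies.

Finally, let $d=3$, $m=2$ and $0<\alpha\le1/2$. Consider
$$\mathcal X=\{x\in\mathcal C:|x_2-x_3|^{1/\alpha}\le1-x_1,\ \ x_2,x_3\le3/4\}.$$
For $g<1/4$, only the slice of $U=\{1\}$ is nonempty, and its diameter is $\Theta(g^\alpha)$. The set $\mathcal X=\mathcal C$ gives $\alpha=0$. ∎

## VI. Conclusion

Under linear arm selection constraints, switching costs force $\tilde\Theta(T^{2/3})$ regret exactly when $m-1$ arms can be fixed while a choice remains. All other systems with more than one feasible policy have regret $\tilde\Theta(\sqrt T)$, and curved constraints give the exponents in between.

Our bounds leave logarithmic gaps, and we have not optimized the dependence on $d$. For convex sets outside the two cases of Corollary 3, Theorems 2 and 3 still apply, but we do not claim that they match.

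## Appendix

### Proof of Lemma 1

*Prices.* Write $q(S)=\sum_{j\in S}q_j$ and $\phi(k)=k(d-k)$. We show that $q_n$ remains in the convex set
$$\mathcal Q=\{q:q([d])=0,\ \ q(S)\le\phi(|S|)\ \ \forall S\subseteq[d]\}.$$
Singletons and their complements then give $\|q_n\|_\infty\le d-1$. Hence $|r_{t,j}|\le d$, and the detour probability lies in $[0,1]$.

Given $q\in\mathcal Q$, let $q'$ be obtained by resetting $q_i-q_p$ to a value in $[-2,2]$, keeping $q_i+q_p$ and all other coordinates fixed. If $i\in S$ and $p\notin S$, then
$$q'(S)\le\frac{q(S\setminus\{i\})+q(S\cup\{p\})}2+1\le\frac{\phi(|S|-1)+\phi(|S|+1)}2+1=\phi(|S|).$$
The opposite case is symmetric, and all other sums are unchanged. So $q'\in\mathcal Q$.

The price changes only on $\mathcal M$. There, (4) preserves $q_i+q_p$ and adds to $q_i-q_p$ the amount
$$\frac{6\beta}B=\sum_{j<u}\frac{u-j}{dbB}\big[(\ell_{t_j,i}-\ell_{t_j,p})-(q_i-q_p)\big].$$
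The weights sum to at most one. Thus $q_{n+1}$ is a convex combination of $q_n$ and points of the form $q'$, and it lies in $\mathcal Q$.

*Schedule.* Write $x=x_n$, in decreasing order. We assume inductively that
$$\sum_jc_{n,j}=0,\qquad|c_{n,j}|\le Bs_j(x)/2\quad\forall j.\tag7$$
Then $y\in\mathcal C$, $y_j\ge x_j/2$ and $1-y_j\ge(1-x_j)/2$.

Since $\sum_{j\ge m}x_j\ge1$ and $\sum_{j\le m+1}(1-x_j)\ge1$, we have $x_m\ge1/d$ and $1-x_{m+1}\ge1/d$. The quantity
$$E=\sum_{j\le m}(1-x_j)=\sum_{j>m}x_j$$
is at least $s_i(x)$. Both $1-x_m$ and $x_{m+1}$ are at least $E/d$. It follows that $s_m(x)$ and $s_{m+1}(x)$ are at least $s_i(x)/d$. For $m\ge2$ we also have $s_{m-1}(x)\ge\gamma/d$.

For $b\ge1$, (2) now gives
$$b\le Bs_j(x)/4\qquad\text{for }j\in\{i,p,p'\}.\tag8$$
Arms in $A$ have $x_j\ge1/d\ge4b/B$. Arms outside $A\cup\{i,p,p'\}$ have $1-x_j\ge1/d\ge4b/B$. Therefore $ba_j\le By_j$ and $b(1-a_j)\le B(1-y_j)$ for every $j$. This says that $By-ba\in(B-b)\mathcal C$.

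*Stability.* Let $h=\|e_i\|_x^*$. If $b\ge1$, then $|Y|\le6dB$. If $b=0$ and $x_i>0$, then $\nu_j\le By_j+1$ and (5) give
$$h|Y|\le dh\,(2B+2/x_i+2d)\le6d^2B.$$
In all cases $\|\hat\ell_n-Bq_n\|_x^*\le6d^3B$. Also $\|Bq_{n+1}\|_x^*\le d^2B$ and $7\eta d^3B\le1/4$.

From block $n$ to block $n+1$, the linear term in (1) changes by $\hat\ell_n-Bq_n+Bq_{n+1}$. By S2, $\|x_{n+1}-x\|_x\le1/3$. Then (5) gives $s_j(x_{n+1})\ge\frac23s_j(x)$.

*Carry.* If $b=0$, then $c_{n+1}=0$. Otherwise $c_{n+1}$ sums to zero and is supported on $\{i,p,p'\}$.

The entries of $D$ lie in $[-2b/3,b/3]$. Moreover, $|\beta|\le b/6$, and $\hat D$ is nonzero only on $\mathcal M$, where $D_i=D_p=b/3$. Hence $\|c_{n+1}\|_\infty\le b$. By (8),
$$|c_{n+1,j}|\le Bs_j(x)/4\le Bs_j(x_{n+1})/2.$$
This proves (7) for the next block. ∎

### Proof of Lemma 2

Condition on the history and on $i$. Write $x=x_n$, $q=q_n$ and $h=\|e_i\|_x^*$. The stability term is $\eta d^2h^2\,\mathbb EY^2$.

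If $X_t$ is replaced by $a$ on $J$, the block becomes a uniform rotation of a list whose sum has mean $By$. Therefore
$$\mathbb E\sum_{t\in\mathcal B_n}\langle X_t,\ell_t\rangle=\langle y,\ell^{(n)}\rangle+\mathbb E\sum_{t\in J}\langle X_t-a,r_t\rangle+\mathbb E\langle q,D\rangle.\tag9$$
If $i=p$ or $x_i=0$, then $b=Y=0$ and the claim follows. Assume otherwise.

Let $\|v\|_x\le1$. By S1 and (5), both $x\pm v$ lie in the slice of $U=[m-1]$ at level $2\gamma$. Thus $2h\le\omega(2\gamma)$, which gives $h^2\le\Gamma_B(\gamma+1/B)$. Also $h^2\le s_i(x)$. Combining these bounds with (2),
$$Bh^2\le\Gamma_B\big(4d(b+1)+1\big)\le9d\,\Gamma_B\max\{b,1\}.\tag{10}$$

*Case $b=0$.* Here $c_{n+1}=0$ and $q_{n+1}=q$. We have $|Y|\le d(\nu_i/y_i+\nu_p/y_p)$ and $\mathbb E\nu_j^2\le(By_j)^2+By_j$. By Lemma 1, (5) and (10),
$$h^2\,\mathbb EY^2\le4d^2h^2\big(B^2+B/x_i+Bd\big)\le44d^3B\,\Gamma_B.$$
The stability term is therefore at most $d$, and (9) proves the claim.

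*Case $b\ge1$.* Condition also on $J$. By (3), (10) and the choice of $\eta$,
$$\eta d^2h^2\,\mathbb EY^2=\frac{3\eta d^2h^2B^2Z_b^2}{b^2}\le\frac{Z_b^2}{48db}.\tag{11}$$

Fix $\tau$ and $u$. For $\tau<j\le u$, averaging over the initial super-arm and the detour decision gives
$$\mathbb EX_{t_j}-a=\frac{1-r_{t_\tau,i}/d}{6}(e_p-e_i)+\frac{1-r_{t_\tau,p}/d}6(e_i-e_p)=\frac{z_\tau}{6d}(e_i-e_p).$$
For all other $j$ this difference is zero. Averaging over $\tau$,
$$\mathbb E[X_{t_j}\mid u]-a=\mathbb 1\{j\le u\}\frac{Z_{j-1}}{6db}(e_i-e_p).$$
Summing over $j$ gives $\mathbb E[D\mid u]=\beta(e_i-e_p)=\mathbb E[\hat D\mid u]$. Hence $\mathbb Ec_{n+1}=0$.

Let
$$G=\mathbb EZ_u^2=\frac{Z_b^2}2+\frac1{2b}\sum_{j=1}^bZ_j^2.$$
Using $2\sum_{j\le u}Z_{j-1}z_j=Z_u^2-\sum_{j\le u}z_j^2$ and $|z_j|\le2d$, we obtain
$$\mathbb E\sum_{t\in J}\langle X_t-a,r_t\rangle\ge\frac G{12db}-\frac d3.\tag{12}$$

Next, (4) gives
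$$\mathbb E\langle q,D\rangle=\mathbb E\langle q,\hat D\rangle=\frac B2\mathbb E\big[\|q_{n+1}\|_2^2-\|q\|_2^2\big]-\frac{3\,\mathbb E\beta^2}B.\tag{13}$$
By Cauchy–Schwarz,
$$\beta^2\le\frac1{36d^2b}\sum_jZ_j^2\le\frac G{18d^2}.$$
Since $B\ge4db$, the subtracted term in (13) is at most $G/(24db)$.

Thus, given $J$, the sum of (12) and (13) is at least
$$\frac G{24db}-\frac d3+\frac B2\mathbb E\big[\|q_{n+1}\|_2^2-\|q\|_2^2\big].$$
The first term dominates (11), because $G\ge Z_b^2/2$. Average over $J$, apply (9), and average over $i$. ∎

### Proof of Lemma 3

By Carathéodory's theorem, $x$ is a convex combination of at most $d$ super-arms. Give each an account, initially zero. In every slot, credit each account with its weight, play a super-arm with the largest balance, and debit it by one.

The balances sum to one before the debit, so the largest is positive. Hence all balances stay above $-1$. After the debit they sum to zero, so their absolute values sum to at most $2d$. Multiplying by $m$ proves the bound. ∎

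### Proof of Lemma 4

We use two properties of $\pi$ from [4, Lemma 2]. Each $W_t$ is a sum of at most $L$ increments. Also, for each $t'$, at most $L$ indices $t\le T$ satisfy $\pi(t)<t'\le t$.

Consider an auxiliary game with untruncated noise, in which the learner clips its observations to $[-1,1]$. Under either hypothesis, the two games coincide except on an event of probability at most
$$4T\exp\big(-\kappa^2/(2L\sigma^2)\big)\le4/T.$$

In the auxiliary game, let $\chi_t=\mathbb 1\{\psi(X_t)=0,\ X_{t,i}=1\}$ and $\chi'_t=\mathbb 1\{\psi(X_t)>0\}$. Define
$$O_t=W_t+s\delta\chi_t,\qquad O_t'=W_t'+s\delta\chi_t',\qquad O_0=\chi_0=0.$$
Every played arm $j\notin U$ has reward $O_t+O_t'\mathbb 1\{j=i\}$. This uses the fact that only one such arm is played when $\psi(X_t)=0$. So these variables determine the feedback.

Given their past values and the learner's random seed, $O_t$ and $O_t'$ are independent Gaussians with variance $\sigma^2$. Their means are $O_{\pi(t)}+s\delta(\chi_t-\chi_{\pi(t)})$ and $s\delta\chi_t'$. By the chain rule, the divergence between the two hypotheses is
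$$\mathrm{KL}=\frac{2\delta^2}{\sigma^2}\,\mathbb E^{\rm aux}_+\sum_{t\le T'}\big(\mathbb 1\{\chi_t\ne\chi_{\pi(t)}\}+\chi_t'\big).$$
The sum is at most $2T$, so its expectations in the two games differ by at most 8. It is also at most $L(M+1)+Q$, since $\chi$ changes at most $M+1$ times. Therefore
$$\mathrm{KL}\le512\delta^2L^4\big(8+L+8LP\big)\le4096\,\delta^2L^5(P+2).$$
Pinsker's inequality and the coupling of the two games prove the lemma. ∎

### Proof of Proposition 1

Here $\mathcal X=\{(\theta,1-\theta,\theta,1-\theta):0\le\theta\le1\}$. Any one coordinate determines the point, so $\mathcal X$ is easy. The constraints come in opposite pairs, so the assumed guarantee forces $\mathbb EV_t^k=0$ for every $t$. Hence $\mathbb EX_t\in\mathcal X$ for every fixed reward sequence.

Take $L,\kappa,\sigma$ as in the proof of Theorem 3, and let $\delta=T^{-1/3}/L^2$. Let $\mathbf W_t\in\mathbb R^3$ consist of three independent copies of the walk. Define
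$$\Pi(v_0,v_1,v_2)=(v_1,\ v_2,\ v_0-v_1,\ v_0-v_2),\qquad\ell_t=\Pi\bar{\mathbf W}_t+s\delta e_1.$$
The noise gives the same reward to every point of $\mathcal X$, so it cancels from the regret. Define $M$ and $\Delta$ as before, over all $T$ slots. The regrets under $s=\pm1$ then sum to at least
$$\delta T(1-\Delta)+\mathbb E_+M.$$

Each super-arm $X$ omits some arm. According as its first omitted arm is $1,2,3$ or $4$, let $\chi(X)$ be $(0,0,0)$, $(1,1,1)$, $(0,1,0)$ or $(1,1,0)$. Then $\Pi\chi(X)$ agrees with $e_1$ on the arms of $X$. The untruncated feedback is therefore determined by $\mathbf W_t+s\delta\chi(X_t)$.

Apply the coupling and the chain rule from Lemma 4 to these three coordinates. The games differ with probability at most $6/T$. Each $t$ with $\chi(X_t)\ne\chi(X_{\pi(t)})$ contributes at most $6\delta^2/\sigma^2$ to the divergence, where $\chi$ is taken to be zero at time 0. There are at most $L(M+1)$ such indices. Hence
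$$\Delta\le12/T+O\Big(\sqrt{\delta^2L^5(\mathbb E_+M+1)}\Big).$$
For large $T$, either $\Delta\le1/2$ or $\mathbb E_+M=\Omega(T^{2/3}/L)$. In both cases the regret is $\Omega(T^{2/3}/L^2)$. ∎
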